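# A Sharp Smoothness Threshold for the Gaussian Approximation of the Concomitants of Order Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that only the concomitants are retained in a regression with independent normal errors of known variance. We compare this experiment with white noise in which an unobserved Brownian bridge perturbs the argument of the signal. Over a Hölder ball of exponent $\beta\le1$ on the quantile scale, the two are asymptotically equivalent in Le Cam's sense if and only if $\beta>1/3$. For $\beta<1/3$ their distance tends to its largest possible value. If the error standard deviation varies with $n$, its critical order is $n^{(1-3\beta)/4}$, within a factor $\log^2n$. For functions with two bounded derivatives we also find the exact limiting loss from not knowing the design distribution.

*Key Words and Phrases:* Induced order statistics, Le Cam distance, lower bounds, rank regression, Brownian bridge.

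## 1. Introduction.

Johnston (1979) studied Yang's regression estimate $M_n$, which smooths the concomitants $Y_{[1:n]},\dots,Y_{[n:n]}$, that is, the responses listed in increasing order of $X$. Let $F$ be the distribution function of $X$. Assuming that $g(t)=E[Y\mid X=F^{-1}(t)]$ has two bounded derivatives, he replaced $M_n$ by a kernel estimate $M_n^{**}$ built from the pairs $(F(X_i),Y_i)$, and then applied Gaussian limit theory.

The replacement needs a correction. If $Y\equiv1$, then $M_n$ is a Riemann sum, whereas $M_n^{**}$ fluctuates like a density estimate. Stute (1984) showed that the limiting variance involves $\operatorname{Var}(Y\mid X)$ rather than $E[Y^2\mid X]$. It agrees with that of the Nadaraya–Watson form of $M_n^{**}$, so for this statistic nothing is lost by using ranks. We ask how far such approximations can be extended, to all procedures at once and to rougher $g$.

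Let $F$ be continuous, and let the observations be i.i.d. with
$$Y_i=g(F(X_i))+\sigma_ne_i ,$$
where $e_i$ is standard normal and independent of $X_i$, and $\sigma_n>0$ is known. In the experiment $\mathcal E_n$ one observes the concomitants, and in $\mathcal E_n^{**}$ the pairs $(F(X_i),Y_i)$. Replacing the uniform quantile process in $\mathcal E_n$ by its Gaussian limit gives the experiment $\mathcal E_n^*$, in which one observes
$$dZ(t)=g\big(t+n^{-1/2}B(t)\big)\,dt+\sigma_nn^{-1/2}\,dW(t),\qquad 0\le t\le1. \tag{1.1}$$
Here $W$ is a Wiener process, $B$ is an independent, unobserved Brownian bridge, and $g$ is continued by its end values outside $[0,1]$.

Write $\|P-Q\|=\sup_A|P(A)-Q(A)|$. The deficiency of $(P_g)$ with respect to $(Q_g)$ is $\delta=\inf_K\sup_g\|KP_g-Q_g\|$, the infimum being over Markov kernels. Le Cam's distance $\Delta\in[0,1]$ is the larger of the two deficiencies. For $0<\beta\le1$, let $\Sigma(\beta,L)$ consist of the $g$ with $|g|\le L$ and $|g(s)-g(t)|\le L|s-t|^\beta$.

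Our main result is that, over $\Sigma(\beta,L)$ and for constant $\sigma_n$,
$$\Delta(\mathcal E_n,\mathcal E_n^*)\to1\ \text{ if }\beta<\tfrac13,\qquad \liminf\Delta(\mathcal E_n,\mathcal E_n^*)>0\ \text{ if }\beta=\tfrac13. \tag{1.2}$$
This is sharp, since the distance tends to zero for $\beta>1/3$. We also show that, for $\sigma_n=1$ and over the class $|g|,|g'|,|g''|\le L$,
$$\Delta(\mathcal E_n,\mathcal E_n^{**})\to\Delta_\infty(L):=\Big\|\bigotimes_{j\ge1}N\Big(0,1+\frac{L^2}{\pi^2j^2}\Big)-\bigotimes_{j\ge1}N(0,1)\Big\|>0. \tag{1.3}$$

Weak limits for partial sums of concomitants go back to Bhattacharya (1974). Bugni, Canay and Kim (2026) give total variation approximations for the concomitants near one point. Brown, Cai, Low and Zhang (2002) proved that $\mathcal E_n^{**}$ is asymptotically equivalent to ordinary white noise for $\beta>1/2$. Reiß (2008) remarked that treating the order statistics as equidistant does not establish this, and (1.3) measures the obstruction. Brown and Zhang (1998) showed that the classical equivalences fail at $\beta=1/2$. Strong approximation of the quantile process also justifies (1.1) only for $\beta>1/2$. We know of no published lower bound for $\Delta(\mathcal E_n,\mathcal E_n^*)$.

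To prove (1.2) we encode about $\sqrt n$ bits in $g$ and ask for a confidence set of prescribed size for them. The idea of accumulating small differences over many bits is due to Brown and Zhang. The bounds on the confidence set are the information density bounds of coding theory (see Polyanskiy, Poor and Verdú (2010)). The new steps are to find a bit whose information is affected at first order by the skewness of the spacings, and to decouple the bits although the design is hidden.

## 2. Asymptotic Nonequivalence of $\mathcal E_n$ and $\mathcal E_n^*$.

We first put the two experiments on one sample space. Let $U_{(1)}<\dots<U_{(n)}$ be uniform order statistics, let $U_{(0)}=0$, and define the *clocks*
$$S_t=nU_{(\lceil t\rceil)},\qquad S_t^*=t+\sqrt n\,B(t/n).$$
With $f(x)=g(x/n)/\sigma_n$, consider the observation
$$dZ(t)=f(S_t)\,dt+dW(t),\qquad 0\le t\le n. \tag{2.1}$$
Its unit increments are distributed as the $Y_{[i:n]}/\sigma_n$, and the rest of the path consists of independent Brownian bridges. So (2.1) is exactly equivalent to $\mathcal E_n$. With $S^*$ in place of $S$, it is a rescaling of (1.1). Put
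$$\rho_n=n^{(1-3\beta)/4}/\sigma_n .$$
The Hölder condition on $g$ then reads
$$|f(x)-f(y)|\le L\rho_n\,n^{-(1+\beta)/4}\,|x-y|^\beta. \tag{2.2}$$

**Theorem 2.1.** *Fix $0<\beta\le1$ and $L>0$, and let $\Delta_n=\Delta(\mathcal E_n,\mathcal E_n^*)$ over $\Sigma(\beta,L)$.*

*(i) If $\liminf\rho_n>0$, then $\liminf\Delta_n>0$.*

*(ii) If $\rho_n\to\infty$, then $\Delta_n\to1$.*

*(iii) If $\rho_n\log^2n\to0$, then the total variation distance between the laws of (2.1) under the two clocks tends to zero uniformly in $g$. In particular, $\Delta_n\to0$.*

The proof occupies the Appendix. The exponent can be anticipated as follows. Over $k$ steps the clock wanders by about $\sqrt k$, and this can be seen in the data when $k(\sqrt k/n)^{2\beta}\gtrsim\sigma_n^2$. Each of the $n/k$ stretches has skewness of order $k^{-1/2}$, and these effects accumulate when $k\lesssim\sqrt n$. The two requirements are compatible when $\rho_n\gtrsim1$. This suggests only that the laws differ. Parts (i) and (ii) say that no pair of randomizations reconciles the experiments.

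## 3. Applications.

Let $\sigma_n=1$ in this section. If $\beta>1/3$, part (iii) applies to every statistic of the concomitants. Its law is within $o(1)$ in total variation, uniformly over $\Sigma(\beta,L)$, of that of the same statistic computed from the values $n[Z(i/n)-Z((i-1)/n)]$ in (1.1). For example, the coverage of any confidence band for $g$ based on the concomitants may be calculated in (1.1), however the bandwidth is selected from them. By part (i), this principle does not extend to all statistics when $\beta\le1/3$.

We next use the theorem to evaluate the loss from not knowing $F$. Let $\mathcal D_n$ be the experiment in which all the pairs $(X_i,Y_i)$ are observed and the continuous distribution $F$ is a further unknown parameter.

**Theorem 3.1.** *Over the class of $g\in C^2[0,1]$ with $|g|,|g'|,|g''|\le L$, and with $\sigma_n=1$,*
$$\lim\delta(\mathcal D_n,\mathcal E_n^{**})=\lim\Delta(\mathcal E_n,\mathcal E_n^{**})=\Delta_\infty(L).$$

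Thus the numerical values of the $X_i$ do not reduce the limiting loss. Kakutani's theorem gives $\Delta_\infty(L)<1$. The first coordinate in (1.3) shows that $\Delta_\infty(L)$ is positive and tends to $1$ as $L\to\infty$.

*Proof.* The concomitants can be computed in both $\mathcal D_n$ and $\mathcal E_n^{**}$. Hence
$$\delta(\mathcal D_n,\mathcal E_n^{**})\le\delta(\mathcal E_n,\mathcal E_n^{**})=\Delta(\mathcal E_n,\mathcal E_n^{**}).$$

By Brown, Cai, Low and Zhang (2002), $\mathcal E_n^{**}$ is asymptotically equivalent over $\Sigma(1,L)$ to $dZ=g\,dt+n^{-1/2}dW$. By Theorem 2.1(iii), for the upper bound it suffices to compare this law with (1.1). For each path $B$,
$$\sqrt n\,[g(t+n^{-1/2}B(t))-g(t)]-g'(t)B(t)\to0$$
in $L^2[0,1]$, uniformly in $g$. The total variation distance is therefore within $o(1)$ of that between $g'B\,dt+dW$ and $dW$.

This pair is obtained from the pair $LB\,dt+dW$, $dW$ by multiplying by $g'/L$ and adding independent noise $(1-g'^2/L^2)^{1/2}dW'$. In the basis $\varphi_j(t)=\sqrt2\sin\pi jt$, the latter pair has the two product laws in (1.3). This proves the upper bound.

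For the lower bound, fix $0<\lambda<L$ and $r$. Consider the submodel
$$g(t)=\lambda t+\sum_{j\le r}\vartheta_j\varphi_j(t),\qquad F(x)=x+\sum_{j\le r}\gamma_j\varphi_j(x)\quad(0\le x\le1),$$
with $(\vartheta,\gamma)$ near zero. In $\mathcal D_n$ it is differentiable in quadratic mean, and its information at zero is the quadratic form $|\vartheta+\lambda\gamma|^2+\sum(\pi j\gamma_j)^2$. The $\vartheta$-block of the inverse information is $\Omega=\operatorname{diag}(1+\lambda^2/(\pi j)^2)$.

Let $A$ be the centered ellipsoid on which the $N(0,\mathrm{Id})$ density exceeds the $N(0,\Omega)$ density, and let $\epsilon>0$. Take any randomized estimates $\hat\vartheta$ in $\mathcal D_n$. By the local asymptotic minimax theorem (van der Vaart (1998), Theorem 8.11), there is a finite set of $h$ such that, for large $n$,
$$\min_{(\vartheta,\gamma)=h/\sqrt n}P\{\sqrt n(\hat\vartheta-\vartheta)\in A\}\le N(0,\Omega)(A)+\epsilon .$$
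In $\mathcal E_n^{**}$, put $U_i=F(X_i)$ and $\hat\vartheta_j=n^{-1}\sum_i(Y_i-\lambda U_i)\varphi_j(U_i)$. For these estimates the probability tends to $N(0,\mathrm{Id})(A)$ for every $h$. Hence $\liminf\delta(\mathcal D_n,\mathcal E_n^{**})\ge\|N(0,\Omega)-N(0,\mathrm{Id})\|$. Let $\lambda\uparrow L$ and then $r\to\infty$. □

## APPENDIX

### Proof of Theorem 2.1.

We need some standard identities for Gaussian mixtures. Let $P_W$ be Wiener measure on a bounded interval, and let $v$ be a uniformly bounded random function independent of $W$. The law of $dZ=v\,dt+dW$ has $P_W$-density
$$\Lambda_v=E_v\exp\Big(\int v\,dZ-\tfrac12\|v\|_2^2\Big).$$
We call $\mu_r(t_1,\dots,t_r)=E\,v(t_1)\cdots v(t_r)$ the *moment kernels* of $v$.

**A1. Lemma.** *For independent $v_1,\dots,v_p$,*
$$E_W\prod_i\Lambda_{v_i}=E\exp\sum_{i<j}\langle v_i,v_j\rangle. \tag{A1}$$
*If $v,v'$ have moment kernels $\mu_r,\mu_r'$, then for $j\ge0$ and real $a$,*
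$$E_W\big[\partial_a^j(\Lambda_{av}-\Lambda_{av'})\big]^2=\sum_{r\ge1}(\partial_a^ja^r)^2\,\frac{\|\mu_r-\mu_r'\|_2^2}{r!}. \tag{A2}$$
*If $v$ depends smoothly on a parameter, and it and its derivatives are bounded in $L^2$ by constants, then $\Lambda_v$ and its derivatives are bounded in every $L^p(P_W)$, $p<\infty$.*

*Proof.* For the last assertion, differentiate under $E_v$ and use Minkowski's inequality. Formula (A1) follows from Fubini's theorem and the normal moment generating function. Expanding the case $p=2$ gives
$$E_W(\Lambda_{av}-\Lambda_{av'})(\Lambda_{bv}-\Lambda_{bv'})=\sum_r(ab)^r\|\mu_r-\mu'_r\|_2^2/r!.$$
Differentiating in $a$ and $b$ gives (A2). □

**A single bit.** Until the proof of (iii) we work with the *free clocks*. Here $S_t$ is the sum of the first $\lceil t\rceil$ terms of an i.i.d. standard exponential sequence, and $S^*_t-t$ is a Wiener process. A star marks a quantity computed with $S^*$.

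Let $k$ be a large integer, and put $\omega=k^{-1/2}$ and $\eta=\beta/40$. For a smooth complex function $w$ compactly supported in $(1,2)$, define the random *packet*
$$f_w(x)=2\omega\operatorname{Re}\{e^{i\phi+i\omega x}w(x/k)\},\qquad \phi\text{ uniform on }[0,2\pi].$$
Start the clock at $kz$, where $|z|\le1$, and observe (2.1) for time $3k$. Rescale time to $[0,3]$ and absorb $\omega kz$ into $\phi$. The signal becomes
$$v_{w,z}(u)=2\operatorname{Re}\{e^{i\phi+i\omega S_{ku}}\,w(z+S_{ku}/k)\}.$$

Take three such functions $w_1,w_2,w_3$, and $(p,a)\in[0,1/6]^3\times[0,1]^3$. A fair bit $\theta$ is encoded as follows. If $\theta=0$, use the zero function. If $\theta=1$, use $a_if_{w_i}$ with probability $p_i$, and the zero function with the remaining probability. Given $\theta=1$, the observation has density
$$\Gamma_z=1+\sum_ip_i\big(\Lambda_{a_iv_{w_i,z}}-1\big)\ge\tfrac12 .$$
Let $E_z$ refer to the joint law of $(\theta,Z)$. Define
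$$\ell_z(\theta,Z)=\log\frac{2\Gamma_z^{\,\theta}}{1+\Gamma_z},\qquad I(z)=E_z\ell_z=E_W\Upsilon(\Gamma_z),\qquad I=I(0),$$
where $\Upsilon(x)=\frac x2\log x-\frac{1+x}2\log\frac{1+x}2$. Each derivative of $\Upsilon$ of positive order is bounded on $[1/2,\infty)$, and $\Upsilon'''(1)=-3/8$.

**A2. Lemma.** *There are $w_1,w_2,w_3$ and $c>0$ such that, for every large $k$, some choice of $(p,a)$ gives*
$$|I-I^*|\ge c\,\omega. \tag{A3}$$
*Moreover, uniformly in $(p,a)$ and $|z|\le k^{-1/4-\eta}$, both $\ell=\ell_0$ and $\ell=\ell_z$ satisfy*
$$E_z\ell=I+o(\omega),\qquad \operatorname{Var}_z\ell=\operatorname{Var}^*_0\ell_0^*+o(1),\qquad E_z\ell^4\le C. \tag{A4}$$
*The same holds for the clock $S^*$, with $I^*$ in place of $I$.*

*Proof. Step 1: the moment kernels.* Put $w^{(1)}=w$ and $w^{(-1)}=\bar w$. Averaging over $\phi$ gives
$$\mu_r(u)=\sum_hE\prod_{j=1}^re^{ih_j\omega S_{ku_j}}\,w^{(h_j)}(z+S_{ku_j}/k),$$
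where $h\in\{-1,1\}^r$ and $\sum h_j=0$. Write $w^{(h_j)}(y)=\int\hat w^{(h_j)}(\xi_j)e^{i\xi_jy}d\xi_j$ and put $\lambda_j=h_j\omega+\xi_j\omega^2$. We must then compare $E\exp(i\sum\lambda_jS_{ku_j})=e^A$ with its analogue $e^{A^*}$. We have
$$A^*=\int_0^\infty\Psi^*\Big(\sum_j\lambda_j1\{t\le ku_j\}\Big)dt,\qquad \Psi^*(x)=ix-x^2/2.$$
The same formula gives $A$, with $\lceil ku_j\rceil$ in place of $ku_j$ and with
$$\Psi(x)=-\log(1-ix)=\Psi^*(x)-ix^3/3+O(x^4)\qquad(x\in\mathbb R).$$
Let $q(y)=\sum_jh_j1\{y\le u_j\}$, $R=r+\sum|\xi_j|$ and $\nu(t)=\lceil t\rceil-t-\frac12$. Since $\sum h_j=0$,
$$A^*=i\omega^{-1}\sum h_ju_j+i\sum\xi_ju_j-\tfrac12\int q^2+O(\omega R^2),$$
$$A-A^*=i\omega\Big\{\sum h_j\nu(ku_j)-\tfrac13\int q^3\Big\}+O(\omega^2R^4).$$
Both $A$ and $A^*$ lie in the closed left half plane, where the exponential and its derivatives are bounded by one. The Fourier transforms decrease rapidly. Set
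$$\mu_{r,h}^\circ(u)=\exp\Big(i\omega^{-1}\sum h_ju_j-\tfrac12\int q^2\Big)\prod_jw^{(h_j)}(z+u_j),\qquad \mu_r^\circ=\sum_h\mu^\circ_{r,h}.$$
Integration in $\xi$ gives, uniformly in $u$ and $z$,
$$|\mu_r-\mu_r^*|+|\mu_r^*-\mu_r^\circ|\le C^r\omega, \tag{A5}$$
and, for each fixed $r$,
$$\frac{\mu_r-\mu_r^*}{\omega}=i\sum_h\mu^\circ_{r,h}\Big\{\sum_jh_j\nu(ku_j)-\tfrac13\int q^3\Big\}+O(\omega). \tag{A6}$$

*Step 2: a moment that detects skewness.* Take independent $v_i=v_{w_i,0}$, with kernels $\mu_r^{[i]}$, and let
$$T=E\langle v_1,v_3\rangle^2\langle v_2,v_3\rangle^2=\int\mu_2^{[1]}(u_1,u_2)\,\mu_2^{[2]}(u_3,u_4)\,\mu_4^{[3]}(u_1,\dots,u_4)\,du .$$
Choose $w_1=w_2=w$, and choose $w_3$ real and equal to one on the support of $w$. Expand $(T-T^*)/\omega$ by (A5) and (A6).

A term containing $\nu(ku_j)$ is $O(\omega)$. Indeed, this factor has period $1/k$ and mean zero, while the other factors have Lipschitz constant $O(1/\omega)$. By the Riemann–Lebesgue lemma, each remaining term tends to zero unless the signs in the third kernel are opposite to those in the first two. Four terms survive, and they are equal after relabeling.

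Put $q_1=1\{y\le u_1\}-1\{y\le u_2\}$ and $q_2=1\{y\le u_3\}-1\{y\le u_4\}$. The third kernel then has $q=-q_1-q_2$, so
$$\frac{T-T^*}{\omega}\to4i\int\Big[\int q_1q_2(q_1+q_2)\Big]e^{-\int(q_1^2+q_1q_2+q_2^2)}\,w(u_1)\bar w(u_2)w(u_3)\bar w(u_4)\,du. \tag{A7}$$

The kernel in (A7) is continuous in $u$. Let $w$ approach, by mollification, the measure with mass $e^{i\pi/4}$ at $4/3$ and mass $1$ at $5/3$. For this measure only the two configurations $q_1=q_2=\pm1_{(4/3,5/3]}$ contribute, and each contributes $8/(3e)$. We can therefore fix a smooth $w$ for which the limit in (A7) is nonzero.

*Step 3: proof of (A3).* Regard $G_k=(I-I^*)/\omega$ as a function of $(p,a)$. By (A2) and (A5), each $\partial_a^j\Lambda_{av_i}$ changes by $O(\omega)$ in $L^2(P_W)$ when the clock is changed. These variables are also bounded in every $L^p$. Differentiate $E_W\Upsilon(\Gamma_0)$ and change one factor at a time. Hölder's inequality shows that each partial derivative of $G_k$ is bounded uniformly in $k$ and $(p,a)$.

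If $\sup|G_k|\to0$ along a subsequence, the Arzelà–Ascoli theorem forces every derivative to tend to zero along it. But at $p=a=0$, (A1) gives
$$\partial_{p_1}\partial_{p_2}\partial_{p_3}\partial_{a_1}^2\partial_{a_2}^2\partial_{a_3}^4I=\Upsilon'''(1)\cdot24\,T=-9T,$$
and likewise for $I^*$. This contradicts Step 2, and (A3) follows.

*Step 4: proof of (A4).* The $\mu_r^\circ$ are the moment kernels of
$$2\operatorname{Re}\{e^{i\phi+i\omega S^*_{ku}}w(z+u)\}.$$
The exponential factor is a stationary process, and $w(z+\cdot)$ is supported in $[0,3]$. So the information computed with these signals does not depend on $z$. By (A2) and (A5), $I(z)=I+O(\omega)$ on $[-1,1]$. Also $E_z\ell_0\le I(z)$, because the difference is an average Kullback–Leibler divergence between two posterior laws of $\theta$.

Thus the functions $I(z)$ and $E_z\ell_0$ equal $I$ at zero and are at most $I+C\omega$ on $[-1,1]$. Their second derivatives are bounded, by Lemma A1. Taylor's formula at $z=\pm\sqrt\omega$ shows that their first derivatives at zero are $O(\sqrt\omega)$. Each therefore equals $I+O(\sqrt\omega|z|+z^2)$, which is $I+o(\omega)$ in the stated range.

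Finally, $\Gamma_z-\Gamma_0^*\to0$ in $L^2(P_W)$, both densities are at least $1/2$, and all their moments are bounded. This gives the other two assertions. The argument for $S^*$ is the same. □

**Proof of (i) and (ii).** Fix $\kappa>0$ and $0<\alpha<1/2$, and put
$$k=\lceil\kappa\sqrt n\rceil,\qquad J=\lfloor\alpha n/(10k)\rfloor .$$
Then $J\omega^2\to\alpha/(10\kappa^2)$. Use the encoding supplied by Lemma A2.

*The prior.* We follow each encoded bit by a random gap and a marker. The marker lets the observer find the next bit. The gap prevents the marker from revealing much about the movement of the clock during the preceding bit. Put
$$s=k^{3/4+\eta},\qquad\lambda=k^{3/4+3\eta},\qquad b=\omega k^{5\eta}.$$
The marker is $\psi(x)=b\chi(x/k)\sin(x/\lambda)$, where $\chi$ is a fixed smooth function supported in $(1,4)$ and equal to one on $[3/2,7/2]$.

Let $\theta=(\theta_1,\dots,\theta_J)$ be uniform on $\{0,1\}^J$, and encode its bits independently by functions $f_j$. Take independent $\zeta_j\sim N(0,s^2)$, and set
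$$x_1=0,\qquad y_j=x_j+3k+\zeta_j,\qquad x_{j+1}=y_j+5k,$$
$$f(x)=\sum_{j\le J}\{f_j(x-x_j)+\psi(x-y_j)\}.$$
If some $|\zeta_j|>k/2$, an event of probability $o(1)$, take $f=0$ instead.

The summands have disjoint supports in $(0,0.9\alpha n)$. A packet has Hölder constant $O(\omega^{1+\beta})$. A marker has Hölder constant $O(b\lambda^{-\beta})=O(\omega^{1+\beta})$. Since $f(0)=0$, (2.2) shows that $g\in\Sigma(\beta,L)$ whenever
$$L\rho_n\ge C_0\kappa^{-(1+\beta)/2}, \tag{A8}$$
where $C_0$ does not depend on $\kappa$ or $\alpha$.

The task is to give a list of at most $2^Je^{-t_n}$ strings that contains $\theta$, where $t_n=J(I+I^*)/2$. By the definition of deficiency, the best success probabilities in the two experiments differ by at most $\Delta_n$.

*Passage to free clocks.* Let $n'=\lceil\alpha n\rceil$. Given its value at $n'$, each original clock has the same law on $[0,n']$ as the corresponding free clock. By the local normal limits for the beta and gamma laws, the distance between the laws of these values tends to $\|N(0,1-\alpha)-N(0,1)\|\le\alpha$. After time $n'$, all the clocks stay beyond the support of $f$ with probability tending to one. Using free clocks therefore changes each success probability by at most $\alpha+o(1)$. What follows applies to either free clock.

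*Locating the bits.* Define integer stopping times from the data by $\tau_1=0$ and
$$R_j=\frac{2i}{bk}\int_{2k}^{3k}e^{-it/\lambda}\,dZ(\tau_j+3k+t),\qquad \hat V_j=\lfloor\lambda\arg R_j\rfloor,\qquad \tau_{j+1}=\tau_j+8k-\hat V_j,$$
with $\arg\in(-\pi,\pi]$. Note that $\hat V_j=o(k)$ always. Let $Z_j$ and $Z_j'$ be the increments of $Z$ on $[\tau_j,\tau_j+3k]$ and $[\tau_j+3k,\tau_{j+1}]$. The unobserved offsets at the starts of these pieces are
$$D_j=S_{\tau_j}-x_j,\qquad V_j=S_{\tau_j+3k}-y_j.$$

With probability tending to one, all of the following hold:

- in each piece, the displacement of the clock stays within $\sqrt k\log k$ of the elapsed time;
- every $|\zeta_j|$ is at most $s\log k$;
- the noise term in every $R_j$ is at most $k^{-5\eta}\log k$ in modulus;
- after $\tau_{J+1}$, the clock never falls $k/2$ below $S_{\tau_{J+1}}$.

Indeed, there are $O(k)$ conditions, and each fails with probability $O(e^{-c\log^2k})$.

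On this event, suppose that $|D_j|\le k^{3/4-\eta}$, as is true for $j=1$. Then $|V_j|\le2s\log k=o(\lambda)$. The first piece of cycle $j$ meets no summand other than the $j$th packet, and the second meets only the $j$th marker. Writing the sine in exponentials gives
$$R_j=e^{iV_j/\lambda}+O\Big(\frac{\sqrt k\log k}{\lambda}+\frac\lambda k+k^{-5\eta}\log k\Big)=e^{iV_j/\lambda}+O(k^{-5\eta}\log k).$$
Consequently,
$$|D_{j+1}|\le|V_j-\hat V_j|+\sqrt k\log k=O(k^{3/4-2\eta}\log k),$$
and the induction continues.

Up to $o(1)$ in total variation, we may therefore generate $(\theta,Z)$ by the following scheme, using a fresh clock and fresh noise in each piece.

1. Run the clock from $D_j$ for time $3k$ through $f_j$ alone, producing $Z_j$.
2. Set $V_j=D_j+(S_{3k}-3k)-\zeta_j$, where $S_{3k}$ is the displacement in step 1.
3. Run a clock from $V_j$ through $\psi$ alone for time $5k-\hat V_j$, producing $Z'_j$. Let $D_{j+1}$ be its final position minus $5k$, reset to zero if this exceeds $k^{3/4-\eta}$ in modulus.

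After cycle $J$, append pure noise.

Given the earlier cycles, $(\theta_j,Z_j)$ has the single-bit law with $z=D_j/k$, and $|z|\le k^{-1/4-\eta}$. Put
$$A_n=\sum_j\ell_0(\theta_j,Z_j),\qquad A_n'=\sum_j\ell_{D_j/k}(\theta_j,Z_j).$$
It suffices to consider subsequences along which $\operatorname{Var}_0^*\ell_0^*\to\varsigma^2$ and $I-I^*$ has constant sign. Here $\varsigma\le C_1$, a constant independent of $\kappa$ and $\alpha$. Since $J\omega=O(\sqrt J)$, (A4) and the martingale central limit theorem give
$$\frac{A_n-JI}{\sqrt J}\xrightarrow{L}N(0,\varsigma^2),\qquad\frac{A_n'-JI}{\sqrt J}\xrightarrow{L}N(0,\varsigma^2). \tag{A9}$$
For the other clock, the centering is $JI^*$.

*A good list.* List the strings $\theta'$ with $\sum_j\ell_0(\theta'_j,Z_j)\ge t_n$. This uses only the data. Since
$$\sum_{\theta'}\exp\sum_j\ell_0(\theta_j',Z_j)=2^J,$$
the list has the permitted size. Its success probability is $P(A_n\ge t_n)$.

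*No list does much better.* Reveal $O=(D_j,Z_j,V_j,Z_j')_{j\le J}$, and let $P$ be the law of $(\theta,O)$. Obtain $P'$ by drawing $V_j$ in step 2 from $N(D_j,s^2)$. Obtain $Q$ from $P'$ by drawing $Z_j$ from the density $(1+\Gamma_{D_j/k})/2$, regardless of $\theta_j$. Under $Q$, the string $\theta$ is independent of $O$. Also $\log(dP'/dQ)=A_n'$.

The chain rule and convexity of the Kullback–Leibler divergence give
$$\mathrm{KL}(P,P')\le J\,\frac{E(S_{3k}-3k)^2}{2s^2}=\tfrac32J\omega k^{-2\eta}=o(\sqrt J).$$
Since $E_P|\log(dP/dP')|\le\mathrm{KL}(P,P')+1$, we obtain $\log(dP/dQ)=A'_n+o_P(\sqrt J)$.

Any permitted list $\mathcal L$, randomized or not, has $Q(\theta\in\mathcal L)\le e^{-t_n}$. Hence
$$P(\theta\in\mathcal L)\le P\{\log(dP/dQ)>t_n-J^{1/4}\}+e^{-J^{1/4}}. \tag{A10}$$

Use the good list for the clock with the larger information, and (A10) for the other. By (A3), $t_n$ is at distance at least $cJ\omega/2$ from both $JI$ and $JI^*$. If (A8) holds for large $n$, then (A9) yields
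$$\liminf\Delta_n\ge2\Phi\big(c_1\sqrt\alpha/\kappa\big)-1-2\alpha,\qquad c_1=\frac{c}{2\sqrt{10}\,C_1},$$
where $\Phi$ is the standard normal distribution function.

Under (i), choose $\kappa$ large enough for (A8), and then $\alpha$ so small that the right side is positive. Under (ii), every $\kappa$ is allowed, so let $\kappa\to0$ and then $\alpha\to0$. □

For part (iii) we return to the original clocks. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The next lemma is a form of the classical joint normal approximation to order statistics (see Reiss (1989)).

**A3. Lemma.** *Let $0=t_0<t_1<\dots<t_{r+1}=n$ and $d_j=t_{j+1}-t_j$. The laws of $(S_{t_j})_{1\le j\le r}$ and $(S^*_{t_j})_{1\le j\le r}$ satisfy $H^2\le C\sum_{j=0}^r\min(1,1/d_j)$.*

*Proof.* We may assume that all $d_j\ge2$. Take independent gamma variables $G_j$ with shapes $\lceil t_{j+1}\rceil-\lceil t_j\rceil$, adding one to the last shape. Take independent $G_j^*\sim N(d_j,d_j)$. By Stirling's formula, the divergence of the gamma law of shape $d$ from $N(d,d)$ is $O(1/d)$. The shapes are within one of the $d_j$, so $H^2(G,G^*)\le C\sum1/d_j$.

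Apply the map $x\mapsto nx/\sum x_j$. The partial sums of the image of $G$ are distributed as the $S_{t_j}$. The image of $G^*$ is $d+(n/T)\xi$, where $T=\sum G^*_j\sim N(n,n)$ is independent of $\xi=G^*-dT/n$. The partial sums of $d+\xi$ are distributed as the $S^*_{t_j}$. Since $\xi$ is centered Gaussian of rank $r$, removing the factor $n/T$ costs at most $CrE(T/n-1)^2=Cr/n\le C\sum1/d_j$ in $H^2$. □

**Proof of (iii).** Now put $k=\lceil\sqrt n\log n\rceil$. Cut $[0,n]$ at integers into intervals with lengths in $[k,2k]$. Call the clock values at the interior cuts the *skeleton*, and denote its two laws by $\Pi,\Pi^*$. Lemma A3 gives $\|\Pi-\Pi^*\|\le C\sqrt n/k$.

On an interval $A$ with left end $t_A$, write the signal as
$$f(S_{t_A}+t-t_A)+v_A(t).$$
The first term is determined by the skeleton. Truncate $v_A$ to $[-a,a]$, where
$$a=L\rho_nn^{-(1+\beta)/4}(\sqrt k\log n)^\beta .$$
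For either clock, $|S_t-S_{t_A}-(t-t_A)|\le\sqrt k\log n$ for all $A$ and $t\in A$, with probability tending to one. By (2.2), the truncation changes the laws by $o(1)$, uniformly in $g$. Also $ka^2=O(\rho_n^2\log^4n)$, so eventually $4a^2|A|\le1$.

Condition on the skeleton. The observations on different intervals are then independent. Let $h_A$ be the Hellinger distance between their two conditional laws on $A$. For $t\in A^r$, let $H_t$ be that between the two conditional laws of the clock at $t_1,\dots,t_r$. Both depend only on the skeleton values at the ends of $A$.

We use a moment comparison as in Wu and Yang (2020). From both signals subtract the known term and the conditional mean of $v_A$ under $S$. The remainders $v,v^*$ are the same function of the respective clocks, and are bounded by $2a$. Their moment kernels therefore differ at $t$ by at most $2(2a)^rH_t$. Since $v$ is centered and $\|v\|_2\le1$, Jensen's inequality gives $\Lambda_v\ge e^{-1/2}$. By (A2),
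$$h_A^2\le e^{1/2}E_W(\Lambda_v-\Lambda_{v^*})^2\le C\sum_{r\ge1}\frac1{r!\,|A|^r}\int_{A^r}H_t^2\,dt. \tag{A11}$$

Let $\Pi_0=\min(\Pi,\Pi^*)$. Its marginal density at the ends of $A$ is at most the geometric mean of the two corresponding marginal densities. Hence $\int H_t^2\,d\Pi_0$ is at most the squared Hellinger distance between the joint laws of the clock at $t_1,\dots,t_r$ and at the interior cuts bounding $A$.

Apply Lemma A3 to these times. Gaps outside $A$ have length at least $k$. For uniform $t\in A$ and any fixed $t'$, the mean of $\min(1,|t-t'|^{-1})$ is $O(k^{-1}\log k)$. So the average of the bound over $A^r$ is at most $C(r+2)^2k^{-1}\log k$, and (A11) gives
$$\int h_A^2\,d\Pi_0\le Ck^{-1}\log k .$$

Finally, couple the skeletons maximally and use the subadditivity of $H^2$ over products. Uniformly in $g$, the total variation distance between the two laws of (2.1) is at most
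$$\|\Pi-\Pi^*\|+\Big(\sum_A\int h_A^2\,d\Pi_0\Big)^{1/2}+o(1)\le C\Big(\frac{n\log k}{k^2}\Big)^{1/2}+o(1)\to0 .\qquad\square$$
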